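# Optimal Elastic Weighting of Randomized Trial and Real-World Data: Sharp Bounds for the Mean Square Error Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The elastic estimator of Yang, Gao, Zeng and Wang pools a randomized trial with real-world data unless a test detects bias. We ask how small the worst-case mean square error matrix can be made without giving up any efficiency at zero bias. For every dimension $p$ and every prescribed efficiency gain, we prove a lower bound over all estimators, and we show that an explicit likelihood-ratio weight attains it up to an additive absolute constant. As $p$ grows, the gap tends to zero and the optimum grows as an explicit multiple of $p^{1/2}$. Hard thresholding loses a constant factor, and James–Stein and soft-thresholding rules lose a factor of order $p^{1/2}$. A second weight is first-order optimal and also beats the trial-only estimator, at every local bias, under all quadratic losses of effective rank at least a constant times $p^{1/2}$. This order cannot be lowered.

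## 1 Introduction

A model for the heterogeneity of treatment effect (HTE) is fitted once and then used for many patients. A randomized trial (RT) estimates its $p$ coefficients without bias but often imprecisely. Real-world (RW) data add precision and may add bias. Since the fitted model serves every patient profile, the risk of borrowing should be controlled for every linear combination of the coefficients. The relevant quantity is therefore the whole mean square error (MSE) matrix.

Yang, Gao, Zeng and Wang (2023), hereafter YGZW, pool the two samples when a chi-square statistic $T$ falls below a threshold. Their main result, Theorem 2 with Corollary 1, gives the limit law and MSE matrix of this estimator under local bias. It does not compare that matrix with what other estimators can achieve. Their Remark 3 suggests smooth weights and leaves them for later work.

Two lines of work are closest to ours. The first minimizes maximum risk subject to doing well at a point (Hodges and Lehmann, 1952; Berger, 1982; Bickel, 1983, 1984). Related trade-offs for possibly biased estimators are studied by Chen et al. (2021) and Armstrong et al. (2025). These optimality results concern a scalar target or one fixed quadratic loss. Lin et al. (2026), who recommend soft thresholding, and You et al. (2026) study confidence sets.

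The second line uses Stein shrinkage to dominate the unbiased estimator under a chosen quadratic loss (Green and Strawderman, 1991; Rosenman et al., 2023; Yang, Dempsey and Mukherjee, 2026). Shrinkage also dominates pretesting in this sense (Sclove et al., 1972). However, the James–Stein estimator can inflate the risk of a single linear combination by about $p/4$ (Rao and Shinozaki, 1978; see also De Luca and Magnus, 2021). Limited translation (Efron and Morris, 1972) protects prespecified coordinates, but not all their combinations.

We solve the problem of doing well at a point for the MSE matrix, up to an additive constant that depends on neither the dimension nor the efficiency gain. The solution uses the statistic $T$ of YGZW and replaces their indicator by a posterior probability that the RW data are unbiased. Weights of this kind are familiar from model averaging and robust priors (Hjort and Claeskens, 2003; Schmidli et al., 2014). What is new, to our knowledge, is their calibration and their optimality among all estimators. The scale $p^{1/2}$ is the classical detection scale of the chi-square test (Ingster and Suslina, 2003).

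Section 2 describes the model and the criterion. Section 3 states the results, of which Theorem 2 is the main one. Section 4 discusses their limits. All proofs are in the supplementary material after the references.

## 2 Basic setup

### 2.1 Notation and the two samples

We work in the model of YGZW. A record consists of a binary treatment $A$, covariates $X$ containing the effect modifiers $Z$, an outcome $Y$, and a source label $\delta$. There are two independent i.i.d. samples: $m$ RT records ($\delta=1$) and $n$ RW records ($\delta=0$), with $m/n\to\rho\in(0,1)$. The HTE is $\tau_\psi(Z)$ with $\psi\in\mathbb R^p$, and $e_\delta(X)$ is the propensity score.

Fix a baseline law $P$ at which both samples are valid and $\psi=\psi_0$. Write $Y=\mu_\delta(X)+\tau_{\psi_0}(Z)A+\xi$, where $E(\xi\mid A,X,\delta)=0$. The efficient score is
$$S=\frac{\partial\tau_{\psi_0}(Z)}{\partial\psi}\,\frac{\{A-e_\delta(X)\}\,\xi}{\sigma_\delta^2(X)} .$$
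Let $\mathcal I_{\rm rt}$ and $\mathcal I_{\rm rw}$ be its covariance matrices in the two samples.

**Assumption 1.** The variance $E(\xi^2\mid A,X,\delta)=\sigma^2_\delta(X)$ is bounded away from zero, and $E(\xi^4\mid A,X,\delta)$ is bounded. Near $\psi_0$, $\tau_\psi(Z)$ is continuously differentiable in $\psi$ with uniformly bounded gradient. Both $\mathcal I_{\rm rt}$ and $\mathcal I_{\rm rw}$ are positive definite.

Put
$$V_{\rm rt}=(\rho\mathcal I_{\rm rt})^{-1},\quad V_{\rm eff}=(\rho\mathcal I_{\rm rt}+\mathcal I_{\rm rw})^{-1},\quad V_\Delta=V_{\rm rt}-V_{\rm eff},\quad \Sigma=\mathcal I_{\rm rw}+\mathcal I_{\rm rw}V_{\rm rt}\mathcal I_{\rm rw}.$$
Let $\mathcal S_\delta$ be $n^{-1/2}$ times the sum of $S$ over sample $\delta$. Let $\hat\psi_{\rm rt}$ be the RT-only estimator, and let $\hat\eta$ be $n^{-1/2}$ times the sum of the estimated RW scores at $\hat\psi_{\rm rt}$. The test statistic is $T=\hat\eta^\top\hat\Sigma^{-1}\hat\eta$.

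**Assumption 2.** Under $P$, the estimators $\hat V_{\rm eff}$ and $\hat\Sigma$ are consistent, and
$$n^{1/2}(\hat\psi_{\rm rt}-\psi_0)=V_{\rm rt}\mathcal S_1+o_P(1),\qquad \hat\eta=\mathcal S_0-\mathcal I_{\rm rw}V_{\rm rt}\mathcal S_1+o_P(1).$$

YGZW derive these expansions from rate conditions on the nuisance estimators. They write the first with the opposite sign, which has no effect on MSE matrices.

### 2.2 Local alternatives and the criterion

For $h,\eta\in\mathbb R^p$, Section S1.1 constructs laws $P_{n,h,\eta}$ by tilting the conditional distribution of $Y$. Under $P_{n,h,\eta}$ the RT is valid with parameter $\psi_n=\psi_0+n^{-1/2}h$, and the RW score at $\psi_n$ has mean $n^{-1/2}\{\eta+o(1)\}$. If $\eta=0$, the RW sample is valid too. These laws realize the null and local alternatives of YGZW.

Consider any estimator such that $n^{1/2}(\hat\psi-\psi_n)$ has a limit law under each $P_{n,h,\eta}$. It need not be regular or depend on $T$. Let ${\rm mse}(h,\eta)$ be the second moment matrix of the limit, and let $\preceq$ denote the positive semidefinite order. For $\varepsilon\in(0,1)$, consider the requirements
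$$
{\rm mse}(h,0)\preceq V_{\rm eff}+\varepsilon V_\Delta\quad\text{for all }h,\tag{1}
$$
$$
{\rm mse}(h,\eta)\preceq V_{\rm eff}+R\,V_\Delta\quad\text{for all }h,\eta.\tag{2}
$$
Define $R_p^*(\varepsilon)$ as the infimum of the $R$ for which some estimator satisfies both.

If $\tau_\psi(z)=z^\top\psi$, then $z^\top{\rm mse}\,z$ is the MSE of the estimated effect at profile $z$. Condition (1) gives every profile a fraction $1-\varepsilon$ of the largest efficiency gain when the RW data are valid. Condition (2) caps the error at every profile when they are not. The RT-only estimator has $(\varepsilon,R)=(1,1)$, and the pooled estimator has $(0,\infty)$.

## 3 Likelihood-ratio weighted integrative analysis

### 3.1 Weighted integration and its asymptotic MSE

A *weight* is a nonincreasing function $w:[0,\infty)\to[0,1]$. It defines the estimator
$$\hat\psi_w=\hat\psi_{\rm rt}+n^{-1/2}\,w(T)\,\hat V_{\rm eff}\,\hat\eta .$$
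Throughout, $q=p+2$. Write $f_{j,\lambda}$ and $F_j(\cdot\,;\lambda)$ for the density and distribution function of $\chi^2_j(\lambda)$, and $E_{j,\lambda}$ for expectation when $T$ has this law. Define
$$a_w(\lambda)=E_{q,\lambda}\{1-w(T)\}^2,\qquad b_w(\lambda)=E_{q,\lambda}\,w(T)^2,$$
$$L_w(\lambda)=a_w(\lambda)+2\lambda a_w'(\lambda)+\lambda b_w(\lambda),\qquad R(w)=\sup_{\lambda\ge0}L_w(\lambda).$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $w$ be a weight. Put $B=V_{\rm eff}\Sigma^{1/2}$, $\theta=\Sigma^{-1/2}\eta$ and $\lambda=|\theta|^2$.

(a) Under $P_{n,h,\eta}$, $n^{1/2}(\hat\psi_w-\psi_n)$ converges in law to $\mathcal N-B[\{1-w(|U|^2)\}U-\theta]$, where $\mathcal N\sim N(0,V_{\rm eff})$ and $U\sim N(\theta,I_p)$ are independent. Moreover,
$$
{\rm mse}(h,\eta)=V_{\rm eff}+a_w(\lambda)V_\Delta+\{b_w(\lambda)+2a_w'(\lambda)\}\,V_{\rm eff}\eta\eta^\top V_{\rm eff}.\tag{3}
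$$
Thus (1) and (2) hold with $\varepsilon=a_w(0)$ and $R=R(w)$, and with no smaller values.

(b) Suppose $t^{1/2}w(t)\to0$ as $t\to\infty$. Along any sequence of laws with $T\to\infty$ in probability and $\hat V_{\rm eff},\hat\Sigma$ bounded in probability, $n^{1/2}(\hat\psi_w-\hat\psi_{\rm rt})\to0$ in probability.

Part (b) covers the fixed alternative. For the hard threshold $w^{\rm H}_c(t)=1(t<c)$, Theorem 1 gives back Theorem 2 and Corollary 1 of YGZW, up to the sign convention. The extension to other weights is routine and parallels Hjort and Claeskens (2003). The real question is which weight to use, and whether an estimator of another form could do better.

### 3.2 The optimal weight

Let $\ell_\lambda=f_{q,\lambda}/f_{q,0}$. For $\lambda>0$, define
$$w_\lambda(t)=\frac{\nu_\lambda}{\nu_\lambda+\ell_\lambda(t)},$$
where $\nu_\lambda>0$ is the unique number giving $a_{w_\lambda}(0)=\varepsilon$. Set
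$$
K_p(\varepsilon)=\max_{\lambda>0}\ \lambda\,E_{q,\lambda}\,w_\lambda(T)^2 .\tag{4}
$$
Lemma S3 shows that the maximizer $\lambda_*$ exists and is unique. The proposed weight is $w_*=w_{\lambda_*}$. It depends only on $p$ and $\varepsilon$, and it is computed from one-dimensional integrals.

To describe large $p$, let $E_v$ denote expectation over $x\sim N(v,1)$. Let $g_v(x)=1/(1+e^{vx+\beta_v})$, with $\beta_v$ determined by $E_0(1-g_v)^2=\varepsilon$. Set
$$\kappa(\varepsilon)=\max_{v>0}\ v\,E_v\,g_v^2 ,$$
and let $v_*$ be the maximizer, which is again unique.

**Theorem 2.** Suppose Assumptions 1 and 2 hold.

(a) For every $p\ge1$ and $\varepsilon\in(0,1)$, the estimator $\hat\psi_{w_*}$ satisfies (1) with equality, Theorem 1(b) applies to it, and
$$
K_p(\varepsilon)\ \le\ R_p^*(\varepsilon)\ \le\ R(w_*)\ \le\ K_p(\varepsilon)+\min\{7,\ 1+2K_p(\varepsilon)^{1/2}\}.
$$

(b) If $p\to\infty$ and $\varepsilon_p\to\varepsilon\in(0,1)$, then
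$$R(w_*)-R_p^*(\varepsilon_p)\to0,\qquad \frac{R_p^*(\varepsilon_p)}{(2p)^{1/2}}\to\kappa(\varepsilon),\qquad \frac{\lambda_*}{(2p)^{1/2}}\to v_* .$$
Also $w_*\{q+x(2q)^{1/2}\}\to g_{v_*}(x)$ for every $x$.

In part (b) the optimum diverges, yet the additive error of $w_*$ vanishes. The optimal weight becomes logistic in $T$, and its transition has the same order of width as the null standard deviation of $T$. Here and below, $n\to\infty$ is taken first for each $p$, and the baseline law may vary freely with $p$.

### 3.3 Comparison with hard thresholding and shrinkage

Let $z_\varepsilon=\Phi^{-1}(1-\varepsilon)$ and $\kappa_{\rm H}(\varepsilon)=\max_{v>0}v\,\Phi(z_\varepsilon-v)$.

**Theorem 3.** Suppose Assumptions 1 and 2 hold.

(a) For every $p\ge1$ and $c>0$, there is a continuous weight $w$ of bounded support with $a_w(0)<a_{w_c^{\rm H}}(0)$ and $R(w)<R(w^{\rm H}_c)$.

(b) If $p\to\infty$ and $\varepsilon_p=1-F_q(c_p;0)\to\varepsilon\in(0,1)$, then
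$$R(w^{\rm H}_{c_p})/R_p^*(\varepsilon_p)\to\kappa_{\rm H}(\varepsilon)/\kappa(\varepsilon)>1 .$$
This limit exceeds $3.5$ at $\varepsilon=1/2$ and tends to infinity as $\varepsilon\to1$.

A pretest of fixed level $\gamma$ has $\varepsilon_p\to\gamma$, so part (b) covers every fixed level. One might hope to lower the matrix (3) at every bias, and not only in the worst case. For $p\ge2$ no weight can do this, nor can any other function of $U$.

**Proposition 1.** Let $p\ge2$, $c>0$ and $U\sim N(\theta,I_p)$. Suppose that for every $\theta$ the MSE matrix of an estimator $\hat\theta(U)$ is $\preceq$ that of $U1(|U|^2\ge c)$. Then the two estimators agree almost everywhere.

**Remark 1 (The data-tuned threshold).** YGZW choose $c$ by minimizing a plug-in MSE. The lower bound in Theorem 2 applies to such rules too. Suppose the criterion is ${\rm tr}(V_\Delta^{-1}{\rm mse})$ and $c$ ranges over $[0,\infty]$. Section S4.3 shows that the tuned rule then pools exactly when $T<p$, apart from ties. Hence $\varepsilon_p\to1/2$. For large $p$ its constant in (2) is more than $3.5$ times that of $\hat\psi_{w_*}$, although the two have the same MSE matrix at zero bias.

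**Remark 2 (Shrinkage and soft thresholding).** The positive-part James–Stein and vector soft-thresholding weights are $\min\{1,(c/t)^j\}$ with $j=1$ and $j=1/2$. Fix $\varepsilon$ and let $p\to\infty$. At $\lambda=0$ we have $T/p\to1$ in probability, so (1) forces $w(p)\ge1-\varepsilon^{1/2}-o(1)$. At $\lambda=p$ we have $T/p\to2$, and $w(2p)\ge w(p)/2$. Therefore
$$R(w)\ge p\,b_w(p)\ge\{(1-\varepsilon^{1/2})^2/4-o(1)\}\,p .$$
A fixed scalar rule applied to each coordinate of $U$ also costs order $p$ at least. Indeed, (1) forces it to be biased at some $t$, and the squared biases add at $\theta=(t,\dots,t)^\top$. Applying a scalar rule separately to every profile avoids any dependence on $p$, but the resulting effects in general no longer have the form $z^\top\hat\psi$.

### 3.4 Uniform improvement over the RT-only estimator

For a nonzero positive semidefinite $W$, define the effective rank
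$${\rm er}(W)={\rm tr}(WV_\Delta)/\lambda_{\max}(WV_\Delta).$$
For a linear HTE and $W=E(ZZ^\top)$ in a target population, ${\rm tr}(W\,{\rm mse})$ is the average MSE over that population. Improvement under a family of losses goes back to Brown (1975). We ask how large the family can be when the gain (1) is also required. Consider
$$w_{c,\alpha}(t)=\frac1{1+(t/c)^\alpha}.$$

**Theorem 4.** Suppose Assumptions 1 and 2 hold.

(a) Let $c>0$ and $1\le\alpha<p/2$. The estimator with weight $w_{c,\alpha}$ satisfies ${\rm tr}\{W{\rm mse}(h,\eta)\}<{\rm tr}(WV_{\rm rt})$ for all $h,\eta$ and all $W$ with
$${\rm er}(W)\ge d_0:=\frac{(c-p)_++c/\alpha+8\alpha}{1-2\alpha/p}.$$

(b) Fix $\varepsilon$, take $\alpha=v_*(q/2)^{1/2}$, and choose $c$ to give equality in (1). As $p\to\infty$, $d_0=O(p^{1/2})$ and $R(w_{c,\alpha})/R_p^*(\varepsilon)\to1$.

(c) Let $1\le d\le p$. If any estimator satisfies (1) and has ${\rm tr}\{W{\rm mse}(h,\eta)\}\le{\rm tr}(WV_{\rm rt})$ for all $h,\eta$ whenever ${\rm er}(W)\ge d$, then $d\ge K_p(\varepsilon)$.

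So a single estimator has the optimal worst case to first order and improves on the RT in every population of effective rank at least $d_0$. Hard thresholding does not dominate the RT for any $W$. By (3), its excess risk is at least
$$F_q(c;\lambda)\{\eta^\top V_{\rm eff}WV_{\rm eff}\eta-{\rm tr}(WV_\Delta)\},$$
which is positive for some $\eta$.

## 4 Concluding remarks

The statistic of YGZW carries essentially all the information needed to decide how much to borrow. Their hard threshold has the optimal order $p^{1/2}$ in the worst case, which the usual shrinkage rules do not. The likelihood-ratio weight removes the remaining constant factor.

The results have three limits. First, we do not claim that the constant $7$ is sharp. For small $p$ it is too large to show that $w_*$ itself beats the hard threshold, and the strict improvement there comes from Theorem 3(a). Second, the large-$p$ statements are iterated limits, and letting $p$ grow with $n$ would need quantitative normal approximations. Third, the results concern point estimation. The estimators are nonregular, so ordinary Wald intervals should not be attached to them.

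---

# Supplementary material

Section S1 reduces the problem to a normal mean. Sections S2 and S3 prove Theorem 2. Section S4 proves the remaining results.

## S1 Technical details for the limit experiment

### S1.1 Construction of the local alternatives

Let $\tilde\xi=\xi1(|\xi|\le n^{1/4})$ and
$$\xi_n=\frac{\tilde\xi-E(\tilde\xi\mid A,X,\delta)}{E(\tilde\xi^2\mid A,X,\delta)}.$$
By Assumption 1, $|\xi_n|=O(n^{1/4})$ uniformly and $\xi_n\to\xi/\sigma_\delta^2(X)$ in $L^2(P)$. Given $(A,X,\delta)$, the means of $\xi_n$ and $\xi\xi_n$ are $0$ and $1$.

Put $h_1=h$ and $h_0=h+\mathcal I_{\rm rw}^{-1}\eta$. Define $P_{n,h,\eta}$ by multiplying the conditional density of $Y$ by
$$1+\{\tau_{\psi_0+n^{-1/2}h_\delta}(Z)-\tau_{\psi_0}(Z)\}\{A-e_\delta(X)\}\xi_n .$$
This factor has conditional mean one and is uniformly $1+O(n^{-1/4})$, so it defines a law for large $n$. Under that law, the difference between the conditional means of treated and untreated subjects in sample $\delta$ is exactly $\tau_{\psi_0+n^{-1/2}h_\delta}(Z)$. The RW score at $\psi_n$ therefore has mean $n^{-1/2}\{\mathcal I_{\rm rw}(h_0-h)+o(1)\}$, as stated in Section 2.2.

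The factor has the form $1+n^{-1/2}\gamma_n$, where $\gamma_n$ has mean zero, $\sup|\gamma_n|=o(n^{1/2})$, and $\gamma_n\to h_\delta^\top S$ in $L^2$. Expanding the logarithm shows that the log likelihood ratio is
$$h_1^\top\mathcal S_1+h_0^\top\mathcal S_0-\tfrac12\big(\rho\,h_1^\top\mathcal I_{\rm rt}h_1+h_0^\top\mathcal I_{\rm rw}h_0\big)+o_P(1).$$
Thus the family is locally asymptotically normal. By Le Cam's third lemma, under $P_{n,h,\eta}$,
$$\big(V_{\rm eff}(\mathcal S_1+\mathcal S_0),\ \Sigma^{-1/2}(\mathcal S_0-\mathcal I_{\rm rw}V_{\rm rt}\mathcal S_1)\big)$$
converges in law to a pair
$$
G\sim N(h+B\theta,V_{\rm eff}),\qquad U\sim N(\theta,I_p).\tag{S1}
$$
The two components are uncorrelated, hence independent. The joint limit of $V_{\rm rt}\mathcal S_1$ is $G-BU$. Taking variances gives $BB^\top=V_\Delta$.

### S1.2 Proof of Theorem 1

The Poisson mixture representation of $f_{j,\lambda}$ gives
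$$
\partial_\lambda f_{j,\lambda}=\tfrac12(f_{j+2,\lambda}-f_{j,\lambda})=-\partial_tf_{j+2,\lambda},\qquad tf_{j,\lambda}=jf_{j+2,\lambda}+\lambda f_{j+4,\lambda}.\tag{S2}
$$
We also use the standard identities (Judge and Bock, 1978)
$$E\{g(|U|^2)U\}=\theta\,E_{q,\lambda}g,\qquad E\{g(|U|^2)UU^\top\}=I_p\,E_{q,\lambda}g+\theta\theta^\top E_{q+2,\lambda}g .$$
Put $\phi=1-w$. The MSE matrix of $\phi(|U|^2)U$ as an estimator of $\theta$ is then
$$
M_w(\theta)=a_wI_p+(E_{q+2,\lambda}\phi^2-2E_{q,\lambda}\phi+1)\theta\theta^\top=a_wI_p+(b_w+2a_w')\theta\theta^\top .\tag{S3}
$$
Its eigenvalue is $L_w(\lambda)$ along $\theta$ and $a_w(\lambda)$ on the orthogonal complement. This two-eigenvalue structure is also studied by De Luca and Magnus (2021). Formula (S3) holds for every real measurable $w$ whose risk is finite at all $\theta$.

By contiguity, Assumption 2 remains valid under $P_{n,h,\eta}$. A weight is continuous almost everywhere, so $n^{1/2}(\hat\psi_w-\psi_0)$ converges to $G-\phi(|U|^2)BU$. Subtracting $h$ gives the stated law, with second moment matrix $V_{\rm eff}+BM_w(\theta)B^\top$. For a weight, $a_w'\ge0$ by stochastic ordering, so $L_w$ is the largest eigenvalue of $M_w$. This proves (a).

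Part (b) follows from $n^{1/2}|\hat\psi_w-\hat\psi_{\rm rt}|\le\|\hat V_{\rm eff}\hat\Sigma^{1/2}\|\,T^{1/2}w(T)$. ∎

### S1.3 Reduction of an arbitrary estimator

The next lemma is a Hunt–Stein type argument. For an estimator as in Section 2.2, put
$$\mathcal E(h,\theta)=B^{-1}\{{\rm mse}(h,\Sigma^{1/2}\theta)-V_{\rm eff}\}B^{-\top}.$$

**Lemma S1.** Suppose $\mathcal E$ is bounded. For each $\zeta>0$ there is a real measurable $w$ with
$$M_w(\theta)\preceq\zeta I_p+\bar{\mathcal E}(\theta)\quad\text{for all }\theta,$$
where $\bar{\mathcal E}(\theta)$ is an average of the matrices $O^\top\mathcal E(h,O\theta)O$ over $h$ and orthogonal $O$.

*Proof.* We use the asymptotic representation theorem (van der Vaart, 1998, Theorems 9.3 and 9.4). It says that, in a locally asymptotically normal family, a sequence of statistics converging in law at every local parameter has the same limits as some randomized statistic in the Gaussian shift experiment. Let $H$ be such a statistic of $(G,U)$ for $n^{1/2}(\hat\psi-\psi_0)$.

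Give $\bar h=h+B\theta$ the prior $N(0,\sigma^2I_p)$. Let $\tilde h=E(\bar h\mid G)$ and $\hat\theta=B^{-1}(\tilde h-H)$. Then
$$H-h=(\tilde h-\bar h)-B(\hat\theta-\theta).$$
Given the observations and the randomization, the first term has mean zero and covariance $V_\sigma=(V_{\rm eff}^{-1}+\sigma^{-2}I_p)^{-1}$. Hence the prior average of ${\rm mse}$ equals
$$V_\sigma+B\,E\{(\hat\theta-\theta)(\hat\theta-\theta)^\top\}B^\top .$$
Choose $\sigma$ so large that $V_{\rm eff}-V_\sigma\preceq\zeta BB^\top$. The MSE matrix of $\hat\theta$ is then at most $\zeta I_p$ plus the prior average of $\mathcal E$.

Marginally, $G$ is independent of $U$ and its law is free of $\theta$. So $\hat\theta$ is a randomized estimator based on $U$. Average out the randomization, and then replace $\hat\theta(u)$ by the Haar average $\int O^\top\hat\theta(Ou)\,dO$. The result is orthogonally equivariant, so it has the form $\{1-w(|u|^2)\}u$. Jensen's inequality, applied to each linear combination, gives the claim. ∎

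## S2 Technical details for the optimal weight

### S2.1 The likelihood ratio and a saddle point

**Lemma S2.** The map $x\mapsto\ell_\lambda(|x|^2)$ is log-convex on $\mathbb R^q$. There is a decreasing function $\varrho$, with $y\varrho(y)$ increasing, such that
$$k_\lambda(t):=\partial_t\log\ell_\lambda(t)=\frac\lambda2\varrho(\lambda t),\qquad \frac{f_{q+2,\lambda}(t)}{f_{q,\lambda}(t)}=t\varrho(\lambda t),$$
and
$$
\frac2{q+(q^2+4y)^{1/2}}\le\varrho(y)\le\frac1q .\tag{S4}
$$

*Proof.* Let $u$ be uniform on the unit sphere of $\mathbb R^q$. Then $\ell_\lambda(|x|^2)=e^{-\lambda/2}E\exp(\lambda^{1/2}u^\top x)$, which is log-convex.

Thus $\ell_\lambda(t)=e^{-\lambda/2}\Psi(\lambda t)$ with $\Psi(y)=E\exp(y^{1/2}u_1)$. This normalized Bessel function satisfies $4y\Psi''+2q\Psi'=\Psi$. It also has the product form $\Psi(y)=\prod_i(1+y/x_i^2)$, where the $x_i$ are the positive zeros of $J_{q/2-1}$.

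Put $\varrho=2\Psi'/\Psi=\sum_i2/(y+x_i^2)$. Both monotonicity claims are immediate. The two formulas follow by differentiating in $t$ and in $\lambda$, using (S2). The differential equation gives $\varrho(0)=1/q$ and $1-q\varrho-y\varrho^2=2y\varrho'\le0$, which imply (S4). ∎

Put $\Gamma(\lambda)=b_{w_\lambda}(\lambda)$ and $K=K_p(\varepsilon)$.

**Lemma S3.** We have $\Gamma(\lambda)=\min\{b_w(\lambda):a_w(0)\le\varepsilon\}$, the minimum being over real measurable $w$ and attained only at $w_\lambda$, up to null sets. The maximizer $\lambda_*$ in (4) exists and is unique. For all $\lambda$,
$$
\lambda b_{w_*}(\lambda)\le Kx^2e^{2(1-x)}\le K,\qquad x=(\lambda/\lambda_*)^{1/2}.\tag{S5}
$$

*Proof.* The integrand in
$$\nu_\lambda a_w(0)+b_w(\lambda)=E_{q,0}\{\nu_\lambda(1-w)^2+\ell_\lambda w^2\}$$
has the unique pointwise minimizer $w_\lambda$. This proves the first claim.

Since $|\partial_\lambda\log\ell_\lambda(t)|\le(1+t/q)/2$, we may differentiate under the integral. The implicit function theorem then shows that $\nu_\lambda$ and $\Gamma$ are continuously differentiable.

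Let $F_q(c;0)=1-\varepsilon$. The weight $w_c^{\rm H}$ is feasible, so $\Gamma(\lambda)\le F_q(c;\lambda)$. Hence $\lambda\Gamma(\lambda)\to0$ at both $0$ and $\infty$, and a maximizer $\lambda_*$ exists. We have $b_{w_*}\ge\Gamma$ with equality at $\lambda_*$. The derivative of $\lambda b_{w_*}(\lambda)$ therefore vanishes at $\lambda_*$.

A sum of log-convex functions is log-convex, so $x\mapsto w_*(|x|^2)^2$ is log-concave on $\mathbb R^q$. Convolution preserves log-concavity (Prékopa, 1973). Hence $r\mapsto\log b_{w_*}(r^2)$ is concave. Its slope at $r_*=\lambda_*^{1/2}$ is $-2/r_*$, and the tangent-line bound is (S5). Finally, $\lambda\Gamma(\lambda)\le\lambda b_{w_*}(\lambda)<K$ for $\lambda\ne\lambda_*$, which gives uniqueness. ∎

### S2.2 Proof of the lower bound in Theorem 2(a)

In this subsection $\lambda=\lambda_*$, $\nu=\nu_{\lambda_*}$ and $E=E_{q,\lambda}$. Put
$$y=\lambda\nu/\ell_\lambda(T),\qquad s=f_{q+2,\lambda}(T)/f_{q,\lambda}(T).$$
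By Lemma S2, $y$ is decreasing in $T$ and $s$ is increasing. For any real $w$ of finite risk, (S3) gives
$$
L_w(\lambda)=\lambda+E\{(1+\lambda s)\phi^2-2\lambda\phi\},\qquad \phi=1-w.\tag{S6}
$$
This is a mean square, so it is nonnegative. Choosing $\phi=\lambda/(1+\lambda s)$ yields
$$
E\Big(\frac1\lambda-\frac1{1+\lambda s}\Big)\ge0 .\tag{S7}
$$

Since $\lambda\nu a_w(0)=E(y\phi^2)$, pointwise minimization in (S6) gives
$$
L_w(\lambda)+\lambda\nu\{a_w(0)-\varepsilon\}\ \ge\ K^+:=\lambda-\lambda^2E\frac1{y+1+\lambda s}-\lambda\nu\varepsilon .\tag{S8}
$$
On the other hand, $\phi_*=1-w_*=\lambda/(y+\lambda)$, so
$$K+\lambda\nu\varepsilon=E(\lambda w_*^2+y\phi_*^2)=\lambda-\lambda^2E\frac1{y+\lambda}.$$
Subtracting,
$$K^+-K=\lambda^2E\Big[\Big(\frac1\lambda-\frac1{1+\lambda s}\Big)\cdot\Big(\frac\lambda{y+\lambda}\cdot\frac{1+\lambda s}{y+1+\lambda s}\Big)\Big].$$
Both factors in parentheses are bounded increasing functions of $T$, so their covariance is nonnegative. The first has nonnegative mean by (S7), and the second is positive. Hence $K^+\ge K$.

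Now let an estimator satisfy (1) and (2). Lemma S1 gives a $w$ with $a_w(0)\le\varepsilon+\zeta$ and $L_w(\lambda)\le R+\zeta$. Insert this in (S8) and let $\zeta\to0$. We obtain
$$
R_p^*(\varepsilon)\ge K^+\ge K .\tag{S9}
$$
∎

### S2.3 Proof of the upper bound in Theorem 2(a)

By construction $a_{w_*}(0)=\varepsilon$. The product formula shows that $\ell_{\lambda_*}(t)$ grows at least linearly, so $t^{1/2}w_*(t)\to0$. Theorem 1 gives $R_p^*(\varepsilon)\le R(w_*)$. It remains to bound $R(w_*)$.

Write $r=\lambda^{1/2}$ and $T=|(r,0,\dots,0)^\top+\mathcal Z|^2$, with $\mathcal Z\sim N(0,I_q)$. For bounded $g$, $\partial_rE\,g(T)=E\{g(T)\mathcal Z_1\}$. For any weight, the Cauchy–Schwarz inequality gives
$$0\le2\lambda a_w'=rE[\{(1-w)^2-1\}\mathcal Z_1]\le2r\,b_w^{1/2}.$$
Therefore
$$
\lambda b_w\le L_w\le\{1+(\lambda b_w)^{1/2}\}^2 .\tag{S10}
$$
With (S5), this proves $R(w_*)\le K+1+2K^{1/2}$.

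We now prove $L\le K+7$, dropping the subscript $w=w_*$. If $\lambda b\le9$, then (S10) gives $L\le\lambda b+7\le K+7$. If $\lambda b\le6K/7$, the claim follows from (S10) and $(1+u)^2\le7+7u^2/6$. In the remaining case, (S5) and $9/(4e)<6/7$ show that
$$
9<\lambda\le9\lambda_*/4 .\tag{S11}
$$
Decompose
$$
L=a+(\lambda b-2\lambda b')+2\lambda(a+b)'.\tag{S12}
$$

*Step 1: the first two terms.* Let $\tilde\lambda=(r-1/r)^2$, so that $\tilde\lambda\ge\lambda-2$. A change of measure and $e^u\ge1+u$ give
$$b(\tilde\lambda)=E\big\{w^2e^{-\mathcal Z_1/r-1/(2\lambda)}\big\}\ge b-2b'-\frac b{2\lambda}.$$
By (S5), $\lambda b(\tilde\lambda)\le(\tilde\lambda+2)b(\tilde\lambda)\le K+2$. Since $a+b\le1$,
$$
a+\lambda b-2\lambda b'\le K+2+a+b/2\le K+3 .\tag{S13}
$$

*Step 2: the last term.* We have $a+b=1-2E_{q,\lambda}\{w(1-w)\}$. By (S2),
$$(a+b)'=2\int_0^\infty w(1-w)\,\partial_tf_{q+2,\lambda}\,dt .$$
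Inequality (S4) gives $\varrho\{\lambda(q+\lambda)\}\ge1/(q+\lambda)$. By the monotonicity in Lemma S2, this has two consequences.

- For $t\ge q+\lambda$, we have $f_{q+2,\lambda}\ge f_{q,\lambda}$, and so $\partial_tf_{q+2,\lambda}\le0$.
- For $t\le q+\lambda$, we have $k_{\lambda_*}(t)\ge\min(\lambda,\lambda_*)/\{2(q+\lambda)\}$. By (S11), this is at least $2\lambda/\{9(q+\lambda)\}$.

Now $w(1-w)=-w'/k_{\lambda_*}$ and $\int(-w')\,dt\le1$. With $D=\sup_t|\partial_tf_{q+2,\lambda}(t)|$, it follows that
$$
2\lambda(a+b)'\le18(q+\lambda)D .\tag{S14}
$$

*Step 3: bounding $D$.* Use Fourier inversion and substitute $x=4u^2/(1+4u^2)$:
$$2\pi D\le\int_{\mathbb R}\frac{|u|\,e^{-2\lambda u^2/(1+4u^2)}}{(1+4u^2)^{(p+4)/4}}\,du=\frac14\int_0^1(1-x)^{p/4-1}e^{-\lambda x/2}\,dx=E\frac1{p+4N},$$
where $N$ is Poisson with mean $\lambda/2$.

If $p\ge4$, the bound $1-x\le e^{-x}$ gives $2\pi D\le1/(p-4+2\lambda)\le1/(q+\lambda)$, because $\lambda>9$. If $p\le3$, use
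$$\frac1{4N+1}\le\frac1{4(N+1)}+\frac1{2(N+1)(N+2)}+1(N=0).$$
This gives
$$2\pi(q+\lambda)D\le(5+\lambda)\Big(\frac1{2\lambda}+\frac2{\lambda^2}+e^{-\lambda/2}\Big).$$
The right side decreases in $\lambda$ and is below $1.3$ at $\lambda=9$.

In both cases the right side of (S14) is at most $18\times1.3/(2\pi)<4$. Combining this with (S12) and (S13) gives $L\le K+7$. ∎

## S3 Technical details for large $p$

### S3.1 The limiting problem

The proof of Lemma S3 applies to the family $N(v,1)$, whose likelihood ratio is $e^{vx-v^2/2}$. It shows that $g_v$ is the unique minimizer of $E_vg^2$ over real $g$ with $E_0(1-g)^2\le\varepsilon$. Since $g_{v_*}^2$ is log-concave, it also gives
$$
vE_v\,g_{v_*}^2\le\kappa(\varepsilon)\,(v/v_*)\,e^{1-v/v_*}\le\kappa(\varepsilon).\tag{S15}
$$
In particular, $v_*$ is unique.

Let $\lambda=v_p(2q)^{1/2}$ with $v_p\to v<\infty$. Under $\chi^2_q(\lambda)$ or $\chi^2_{q+2}(\lambda)$, the central limit theorem gives
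$$
(T-q)/(2q)^{1/2}\to N(v,1)\quad\text{in law}.\tag{S16}
$$
For every $\lambda>0$, Chebyshev's inequality gives
$$
\lambda F_q(q+\lambda/2;\lambda)\le16+8q/\lambda .\tag{S17}
$$

### S3.2 Proof of Theorem 2(b)

*The leading term.* Let $\lambda=v_p(2q)^{1/2}$ with $v_p\to v\in(0,\infty)$. By (S4), $(2q)^{1/2}k_\lambda\{q+x(2q)^{1/2}\}$ is at most $v_p$ and tends to $v$ locally uniformly in $x$. Hence, for some constants $\beta^{(p)}$,
$$w_\lambda\{q+x(2q)^{1/2}\}=1/\{1+e^{vx+\beta^{(p)}+o(1)}\}$$
locally uniformly. The constraint $a_{w_\lambda}(0)=\varepsilon_p$ and (S16) force $\beta^{(p)}\to\beta_v$. Thus $\Gamma(\lambda)\to E_vg_v^2$, and in particular $\liminf K/(2q)^{1/2}\ge\kappa(\varepsilon)>0$.

For arbitrary $\lambda=v(2q)^{1/2}$, the ratio $\lambda\Gamma(\lambda)/(2q)^{1/2}$ is at most $v$. Also $\Gamma(\lambda)\le F_q(c;\lambda)$ with $c=q+O(q^{1/2})$. By (S17), the ratio is therefore at most $4/v+16/(2q)^{1/2}$ once $v$ exceeds a fixed constant.

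It follows that $\lambda_*/(2q)^{1/2}$ stays in a compact subset of $(0,\infty)$. Each limit point maximizes $vE_vg_v^2$ and so equals $v_*$. This proves $K/(2q)^{1/2}\to\kappa(\varepsilon)$ and the convergence of $\lambda_*$ and $w_*$. Part (a) transfers the first limit to $R_p^*$.

*The additive gap.* First take $\lambda=\lambda_*$ and use the notation of Section S2.2. Completing the square in (S8), and using $Es=1$, gives
$$L_{w_*}(\lambda)-K^+=E\frac{\phi_*^2(1+\lambda s-\lambda)^2}{y+1+\lambda s}\le E\frac{(1+\lambda s-\lambda)^2}{1+\lambda s}=1-\lambda+\lambda^2E\frac1{1+\lambda s}.$$
The Poisson mixture representation and the joint convexity of $(u,u')\mapsto u^2/u'$ yield
$$E\frac1s=\int\frac{f_{q,\lambda}^2}{f_{q+2,\lambda}}\,dt\le\sup_{j\ge0}\frac{q+2j}{q+2j-2}=\frac qp .$$
The function $1/(1+\lambda s)$ is concave and increasing in $1/s$. By Jensen's inequality its mean is at most $q/(q+p\lambda)$. Therefore
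$$
L_{w_*}(\lambda_*)-K^+\le\frac{q+2\lambda_*(\lambda_*-1)}{q+p\lambda_*}\le\frac3{\lambda_*}+\frac{2\lambda_*}p\to0 .\tag{S18}
$$

Next choose $\lambda_p$ with $L_{w_*}(\lambda_p)\ge R(w_*)-1/p$. Since $R(w_*)\ge K\to\infty$, (S10) and (S5) imply $\lambda_pb_{w_*}(\lambda_p)/K\to1$. By (S5) again, $\lambda_p/\lambda_*\to1$.

Along any sequence with $\lambda/\lambda_*\to1$, (S2) and (S16) give
$$
\begin{aligned}
a_{w_*}+2\lambda a_{w_*}'&=E_{q,\lambda}(1-w_*)^2+4\lambda E_{q+2,\lambda}\{k_{\lambda_*}w_*(1-w_*)^2\}\\
&\to E_{v_*}\{(1-g_{v_*})^2(1+4v_*^2g_{v_*})\}.
\end{aligned}
$$
Here we used that $\lambda k_{\lambda_*}$ is bounded and tends to $v_*^2$ locally uniformly in the standardized variable. The limit is the same for $\lambda_p$ and for $\lambda_*$. Also $\lambda_pb_{w_*}(\lambda_p)\le K=\lambda_*b_{w_*}(\lambda_*)$. Hence $R(w_*)\le L_{w_*}(\lambda_*)+o(1)$. By (S18) and (S9), $R(w_*)\le R_p^*(\varepsilon_p)+o(1)$. ∎

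## S4 Technical details for the comparisons

### S4.1 Proof of Theorem 3

(a) For $0<\omega<c/2$, let $w$ equal one on $[0,c-\omega]$, vanish beyond $c+\omega$, and be linear in between. Put $\phi=1-w$ and $\phi_{\rm H}=1-w_c^{\rm H}$. Then
$$\int(\phi-\phi_{\rm H})\,dt=0,\qquad\int(\phi^2-\phi_{\rm H}^2)\,dt=-\omega/3 .$$
Formula (S6) is valid for every $\lambda$. As $\omega\to0$ it gives, uniformly on bounded sets of $\lambda$,
$$L_w(\lambda)-L_{w_c^{\rm H}}(\lambda)=-\frac\omega3\{f_{q,\lambda}(c)+\lambda f_{q+2,\lambda}(c)\}+O(\omega^2).$$

We have $L_{w_c^{\rm H}}(\lambda)\ge1+(\lambda-1)F_q(c;\lambda)$, so $R(w_c^{\rm H})>1$. By (S10), $L_w(\lambda)\le[1+\{\lambda F_q(2c;\lambda)\}^{1/2}]^2$ for every $\omega$, and this bound tends to one. Choose $\Lambda$ beyond which it is below $\{1+R(w_c^{\rm H})\}/2$. Then choose $\omega$ so small that the difference above is negative on $[0,\Lambda]$. This gives $R(w)<R(w_c^{\rm H})$. The case $\lambda=0$ gives $a_w(0)<a_{w_c^{\rm H}}(0)$.

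(b) Here $(c_p-q)/(2q)^{1/2}\to z_\varepsilon$. By (S16) and (S17),
$$\sup_\lambda\lambda F_q(c_p;\lambda)/(2q)^{1/2}\to\kappa_{\rm H}(\varepsilon).$$
The stated limit follows from (S10) and Theorem 2(b). The indicator $1(x<z_\varepsilon)$ is feasible in the limiting problem but is not its unique minimizer at $v_*$. Hence $\kappa_{\rm H}\ge v_*\Phi(z_\varepsilon-v_*)>\kappa$.

For the last two claims, take $g(x)=\vartheta e^{-ux-u^2/2}$ with $u=\{\log(3/2)\}^{1/2}$. Direct calculation gives
$$E_0(1-g)^2=1-2\vartheta+\tfrac32\vartheta^2,\qquad\sup_v\,vE_vg^2=\frac{3\vartheta^2}{4eu}<0.434\,\vartheta^2 .$$
Whenever $g$ is feasible, this supremum bounds $\kappa$ from above. Taking $\vartheta=1/3$ gives $\kappa(1/2)<0.0483$. Since $\kappa_{\rm H}(1/2)\ge0.75\,\Phi(-0.75)>0.1699$, the ratio exceeds $3.5$.

For $\varepsilon\ge1/3$, the choice $\vartheta=1-\varepsilon$ is feasible, so $\kappa(\varepsilon)\le(1-\varepsilon)^2$. As $\varepsilon\to1$, taking $v=1/|z_\varepsilon|$ and using Mills' ratio gives
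$$\kappa_{\rm H}(\varepsilon)\ge\{1+o(1)\}\,\frac{1-\varepsilon}{e|z_\varepsilon|}.$$
The ratio diverges because $(1-\varepsilon)|z_\varepsilon|\to0$. ∎

### S4.2 Proof of Proposition 1

We use a differential inequality in the manner of Hodges and Lehmann (1951). Average $\hat\theta$ over the orthogonal group, as in Lemma S1, to obtain $\bar\theta=\{1-w(|U|^2)\}U$. The hard-threshold estimator is equivariant, so $M_w\preceq M_{\rm H}$, where the subscript H refers to $w_c^{\rm H}$. As $p\ge2$, both $a_w\le a_{\rm H}$ and $L_w\le L_{\rm H}$.

Put $y(r)=r\{a_{\rm H}(r^2)-a_w(r^2)\}\ge0$. Since $\partial_r\{r\,a(r^2)\}=a+2\lambda a'$,
$$y'\ge r^2(b_w-b_{\rm H}),\qquad y\le r(1-a_w)\le2r\,b_w^{1/2}.$$

Suppose $w\ne0$ on a set of positive measure in $(c',\infty)$, for some $c'>c$. Then $b_w(\lambda)\ge C\ell_\lambda(c')$ for a constant $C>0$, while $b_{\rm H}(\lambda)\le\ell_\lambda(c)$. By Lemma S2,
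$$\log\{\ell_\lambda(c')/\ell_\lambda(c)\}\ge(c'-c)\,k_\lambda(c')\to\infty\quad\text{as }\lambda\to\infty.$$
For all large $r$ we therefore have $y'\ge r^2b_w/2>0$ and $y'\ge y^2/8$. So eventually $y>0$ and $(1/y)'\le-1/8$, which is impossible on a half-line.

Hence $w=0$ almost everywhere on $(c,\infty)$. The inequality $a_w(0)\le a_{\rm H}(0)$ then forces $w=1$ almost everywhere on $(0,c)$. Thus $\bar\theta$ is the hard-threshold estimator.

At $\theta=0$, Haar averaging is an orthogonal projection in $L^2$. Therefore $E|\hat\theta-\bar\theta|^2=E|\hat\theta|^2-E|\bar\theta|^2\le0$. ∎

### S4.3 Proof of the claim in Remark 1

By (3), the criterion is, up to an additive constant,
$$C(c)=p\{1-F_q(c;\lambda)\}+\lambda\{2F_q(c;\lambda)-F_{q+2}(c;\lambda)\},$$
evaluated at the plug-in value $\lambda=T$. By Lemma S2,
$$C'(c)=f_{q,\lambda}(c)\{2\lambda-p-\lambda c\,\varrho(\lambda c)\}.$$
This changes sign at most once, and only from positive to negative. So the minimum is at an endpoint. Since $C(0)=p$ and $C(\infty)=T$, the rule pools if $T<p$ and does not pool if $T>p$. ∎

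### S4.4 Proof of Theorem 4

(a) Let $w=w_{c,\alpha}$, and suppress $\lambda$ in the expectations. Put $\tilde W=B^\top WB$, so that ${\rm er}(W)={\rm tr}\,\tilde W/\|\tilde W\|$. By (S3),
$${\rm tr}\{W({\rm mse}-V_{\rm rt})\}\le\|\tilde W\|\,\{\lambda(b_w+2a_w')-{\rm er}(W)(1-a_w)\}.$$
It suffices to show $\lambda(b_w+2a_w')<d_0(1-a_w)$.

We have $-w'(t)\le\alpha w(t)/t$. Bernoulli's inequality gives $(t-c)w(t)\le c/\alpha$. By (S2), $pf_{q,\lambda}\le tf_{p,\lambda}$ and $\lambda f_{q+2,\lambda}\le tf_{p,\lambda}$. For $i=1,2$, it follows that
$$
E_pw^i-E_qw^i=-2E_q(w^i)'\le2i\alpha\,E_q(w^i/T)\le(2i\alpha/p)\,E_pw^i .\tag{S19}
$$

By (S2) and (S3), $b_w+2a_w'=E_{q+2}(w^2-4w')$. The second part satisfies $\lambda E_{q+2}(-4w')\le4\alpha E_pw$. For the first, (S2) and (S19) give
$$\lambda E_{q+2}w^2=E_p\{(T-p)w^2\}+p(E_pw^2-E_qw^2)\le\{(c-p)_++c/\alpha+4\alpha\}E_pw .$$
Finally, by (S19),
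$$1-a_w=E_q(2w-w^2)>E_qw\ge(1-2\alpha/p)E_pw .$$
These three bounds prove (a).

(b) Locally uniformly in $x$,
$$w\{q+x(2q)^{1/2}\}=1/\{1+e^{v_*x+\alpha\log(q/c)+o(1)}\}.$$
As in Section S3.2, the constraint $a_w(0)=\varepsilon$ forces $\alpha\log(q/c)\to\beta_{v_*}$. Hence $c=q+O(q^{1/2})$ and $d_0=O(p^{1/2})$.

Let $\lambda=v_p(2q)^{1/2}$. If $v_p\to v<\infty$, then (S16) and (S15) give
$$\lambda b_w/(2q)^{1/2}\to vE_v\,g_{v_*}^2\le\kappa(\varepsilon).$$
If $v_p\to\infty$, use $b_w\le F_q(q+\lambda/2;\lambda)+w(q+\lambda/2)^2$. The bound $(t-c)w(t)\le c/\alpha$ gives $w(q+\lambda/2)=O(1/v_p)$. With (S17), this shows $\lambda b_w/(2q)^{1/2}\to0$.

Passing to subsequences, we conclude that $\sup_\lambda\lambda b_w\le\{\kappa(\varepsilon)+o(1)\}(2q)^{1/2}$. The claim now follows from (S10), Theorem 2(b) and $R(w)\ge R_p^*(\varepsilon)$.

(c) The hypothesis says that ${\rm tr}\{\tilde W\mathcal E(h,\theta)\}\le{\rm tr}\,\tilde W$ whenever ${\rm tr}\,\tilde W\ge d\|\tilde W\|$. This family of matrices is invariant under orthogonal conjugation. It contains $I_p$, so $\mathcal E$ is bounded and Lemma S1 applies. The resulting $w$ has $a_w(0)\le\varepsilon+\zeta$.

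Take $\theta=\lambda_*^{1/2}u$ with $|u|=1$, and choose $\tilde W\succeq uu^\top$ with norm one and trace $d$. Since $M_w\succeq0$,
$$L_w(\lambda_*)\le{\rm tr}\{\tilde WM_w(\theta)\}\le d(1+\zeta).$$
Insert these bounds in (S8) and let $\zeta\to0$. This gives $d\ge K^+\ge K_p(\varepsilon)$. ∎
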